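\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DF}{\mathbb{D}_{\texttt{F}}}
\newcommand{\SH}{\mathcal{S}_{\texttt{H}}}
\newcommand{\WADD}{\mathcal{L}_{\texttt{WADD}}}
\newcommand{\CADD}{\mathcal{L}_{\texttt{CADD}}}

\title{A Short Analysis of Quickest Change Detection for Unnormalized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Score-based CUSUM (SCUSUM) algorithm detects a change between two densities whose normalizing constants are unknown. Its main guarantee, due to Wu, Diao, Banerjee, Ding, and Tarokh, is that the threshold $\log\gamma$ gives a mean time to false alarm of at least $\gamma$ and a worst-case delay asymptotic to $\log\gamma$ divided by a multiple of the Fisher divergence. This paper gives a short, self-contained proof. The key observation is that resetting the statistic to zero can only move it closer to the line traced by its post-change drift. The upper and lower delay bounds then come from one inequality, with no auxiliary random walk, renewal theory, maximal inequality, or law of large numbers. The proof needs only a first moment after the change. With a second moment, it also gives an explicit two-sided bound at every threshold.
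\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, CUSUM, Hyv\"arinen score, Fisher divergence, Drift inequality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} observer of a data stream often has to react soon after its distribution changes, while seldom reacting when it has not. For independent observations with known densities, the standard tool is the Cumulative Sum (CUSUM) algorithm \cite{page}. In \cite{lorden71}, this algorithm is proved asymptotically optimal for a worst-case delay criterion, and in \cite{moustakides} the optimality is proved exact. A conditional criterion is proposed in \cite{pollak}, and the corresponding asymptotic result appears in \cite{lai}.

CUSUM accumulates log-likelihood ratios, so it needs normalized densities. Wu et al.\ \cite{wu} avoid this requirement by accumulating differences of Hyv\"arinen scores \cite{hyvarinen}. Their main result on the resulting SCUSUM algorithm is the first-order delay under a false alarm constraint \cite[Theorem 4]{wu}, together with the bound that enforces the constraint \cite[Theorem 3]{wu}.

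The false alarm bound already has a short proof \cite{shin,halme}, so most of the work lies in the delay. The delay analyses known to us pass from the detection statistic to a random walk without resets. They then estimate the resulting errors by two different arguments, one for each direction. We instead compare the statistic with a deterministic line, and in this comparison resets never increase the error. Our contributions are as follows.
\begin{enumerate}
\item We prove both directions of the delay asymptotics at once, from a one-step inequality for the distance to this line (Theorem~\ref{thm:delay}). The only stopping-time tool is a telescoping sum, which also gives the false alarm bound (Theorem~\ref{thm:arl}).
\item We do without the second moment used in \cite{wu}, which can be infinite for regular models (Remark~\ref{rem:moment}). When it is finite, the argument shortens further and gives explicit constants (Proposition~\ref{prop:var}).
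\end{enumerate}

The ingredients have precedents. That a projection does not increase the distance to a feasible point is the usual first step in analyzing projected stochastic gradient methods \cite{nemirovski}. In queueing theory, squaring the reflected recursion goes back to Kingman \cite{kingman}, and the Lipschitz property of reflection underlies fluid limits \cite{whitt}. Bounding an overshoot by the last increment is classical \cite{gut}, and $\sqrt{a^2+x^2}$ is the familiar pseudo-Huber smoothing of $|x|$. What we have not seen elsewhere is their use, with a moving target, to obtain the CUSUM delay.

Section~\ref{sec:classical} sets up the problem and reviews the existing proofs. Section~\ref{sec:score} recalls SCUSUM. Section~\ref{sec:analysis} contains the whole proof, and Section~\ref{sec:end} concludes.

\section{Classical Quickest Change Detection}\label{sec:classical}
\subsection{Problem Formulation}
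Under $P_\nu$, the observations $X_1,X_2,\ldots\in\mathbb{R}^d$ are independent, and $X_n$ has density $p_\infty$ for $n<\nu$ and density $p_1$ for $n\ge\nu$. The value $\nu=\infty$ means that no change occurs. We write $\E_\nu$ for expectation under $P_\nu$ and put $\F_n=\sigma(X_1,\ldots,X_n)$. The symbols $P_\infty$ and $P_1$ also denote the two laws of a single observation.

A stopping time $T$ is required to satisfy $\E_\infty[T]\ge\gamma$. Its delay is measured by the criteria of Lorden and Pollak, in the form used in \cite{wu}:
\begin{align*}
\WADD(T)&=\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu[(T-\nu+1)^+\mid\F_\nu],\\
\CADD(T)&=\sup_{\nu\ge1}\E_\nu[T-\nu\mid T\ge\nu].
\end{align*}
Our proof is unchanged if the first criterion conditions on $\F_{\nu-1}$, as it does in \cite{lorden71}.

\subsection{Existing Analyses of CUSUM Algorithms}
For false alarms, \cite{wu} follows \cite{lai}. It builds a martingale from shifted increments, splits time at descending ladder epochs, applies Doob's inequality after each epoch, and sums a geometric series. A shorter standard argument dominates the exponentiated statistic by the Shiryaev--Roberts statistic, whose conditional mean grows by at most one per step; see \cite[Section 2]{shin} and \cite[Appendix B]{halme}. Our proof of Theorem~\ref{thm:arl} is this argument with the intermediate statistic removed, and we claim no new idea for it.

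For the delay, \cite{wu} applies Wald's identity and Lorden's overshoot inequality \cite{lorden70} to the walk without resets. This proves an upper bound. The matching lower bound, which must account for the resets, is not proved there. Two-sided analyses are given in \cite[Section 3.2]{wang}, by renewal theory, and in \cite[Theorem 2]{adibi}, for a recent score-based detector. The latter assumes that the walk has a bounded mean overshoot and an integrable all-time minimum.

With only a first moment, the shortest route known to us adapts the elementary renewal theorem \cite{gut}. The strong law of large numbers shows that the walk has a finite minimum, so the statistic grows at the same rate as the walk. Inverting this limit and applying Fatou's lemma gives the lower bound. The upper bound comes from Wald's identity for a second walk with truncated increments. Table~\ref{tab:routes} compares these routes with ours.

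\begin{table}[ht]
\centering
\caption{Ingredients of the delay analysis}\label{tab:routes}
\begin{tabular}{@{}llll@{}}
\toprule
Route & Moment & Upper bound & Lower bound\\ \midrule
Wu et al.\ \cite{wu} & second & Wald's identity, Lorden's inequality & not given\\
Adibi et al.\ \cite{adibi} & second & mean overshoot of the walk & mean minimum of the walk\\
Renewal argument \cite{gut} & first & truncated walk, Wald's identity & strong law, inversion, Fatou's lemma\\
This paper & first & \multicolumn{2}{l}{one drift inequality, summed over time, for both bounds}\\
\bottomrule
\end{tabular}
\end{table}

\section{Score-based Quickest Change Detection}\label{sec:score}
\subsection{The Score and the Divergence}
\begin{definition}[Hyv\"arinen Score and Fisher Divergence]
For laws $P$ and $Q$ with positive, twice differentiable densities $p$ and $q$, let
\begin{align*}
\SH(x,Q)&=\tfrac12\|\nabla\log q(x)\|^2+\Delta\log q(x),\\
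\DF(P\|Q)&=\tfrac12\,\E_{X\sim P}\|\nabla\log p(X)-\nabla\log q(X)\|^2.
\end{align*}
\end{definition}
Neither quantity involves a normalizing constant. The factor $\frac12$ in $\DF$ follows \cite{hyvarinen}. It is absent from the displayed definition in \cite{wu}, but the drift identity and the delay formula stated there both require it.

\subsection{The SCUSUM Algorithm}
For a multiplier $\lambda>0$, put
\[
z_\lambda(x)=\lambda\bigl(\SH(x,P_\infty)-\SH(x,P_1)\bigr),\qquad z_n=z_\lambda(X_n).
\]
For a threshold $\tau>0$, the SCUSUM statistic and stopping time are
\begin{equation}\label{eq:rule}
Z_0=0,\qquad Z_n=(Z_{n-1}+z_n)^+,\qquad T=\inf\{n\ge1:Z_n\ge\tau\}.
\end{equation}
As in the two theorems of \cite{wu}, $\lambda$ is any fixed multiplier for which
\begin{equation}\label{eq:cond}
\E_\infty[e^{z_1}]\le1 .
\end{equation}

\section{Delay and False Alarm Analysis by Drift Inequalities}\label{sec:analysis}
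We assume that $P_1\ne P_\infty$ and that the model is regular: both densities are positive and $C^2$ on $\mathbb{R}^d$, $\DF(P_1\|P_\infty)<\infty$, and $\E_1|z_1|<\infty$. Regularity serves only to identify the mean of $z_1$ in Lemma~\ref{lem:mean}, which is Hyv\"arinen's identity \cite[Theorem 1]{hyvarinen}. The theorems therefore hold under any other conditions that give this identity, including those adopted in \cite{wu}.

We prove Lemma~\ref{lem:mean} for completeness. Lemma~\ref{lem:sum} is an elementary case of optional stopping. Theorems~\ref{thm:arl} and~\ref{thm:delay} apply it once each, and Proposition~\ref{prop:var} treats the special case of finite variance.

\begin{lemma}[Post-change Drift]\label{lem:mean}
The mean $\mu=\E_1[z_1]$ satisfies $\mu=\lambda\DF(P_1\|P_\infty)>0$.
\end{lemma}
\begin{proof}
Let $u=\log(p_1/p_\infty)$ and $F=p_1\nabla u$. Expanding both sides shows that
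\[
p_1z_\lambda/\lambda=\tfrac12p_1\|\nabla u\|^2-\operatorname{div}F .
\]
Thus $\operatorname{div}F$ is integrable, and so is $F$ by the Cauchy--Schwarz inequality. For a smooth, compactly supported $\chi$ with $\chi(0)=1$,
\[
\int\operatorname{div}F\,dx=\lim_{r\to\infty}\int\chi(x/r)\operatorname{div}F\,dx
=-\lim_{r\to\infty}\frac1r\int(\nabla\chi)(x/r)\cdot F\,dx=0 .
\]
This gives the formula for $\mu$. If $\mu$ were zero, $u$ would be constant, and then $p_1=p_\infty$.
\end{proof}

From now on, $m$ is a positive integer and $N=\min(T,m)$.

\begin{lemma}[Summing a Drift Inequality]\label{lem:sum}
Let $V_n\ge0$ be $\F_n$-measurable, with $V_0$ constant. If $\E[V_n\mid\F_{n-1}]\le V_{n-1}+c$ for all $n\ge1$, then $\E[V_N]\le V_0+c\,\E[N]$.
\end{lemma}
\begin{proof}
Each $V_n$ is integrable by induction. Since $\{N\ge n\}\in\F_{n-1}$,
\[
\E[V_N]-V_0=\sum_{n=1}^m\E\bigl[(V_n-V_{n-1})\mathbf 1_{\{N\ge n\}}\bigr]\le c\sum_{n=1}^mP(N\ge n)=c\,\E[N].\qedhere
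\]
\end{proof}

\begin{theorem}\label{thm:arl}
For every $\tau>0$, we have $\E_\infty[T]\ge e^\tau$.
\end{theorem}
\begin{proof}
Let $V_n=e^{Z_n}\mathbf 1_{\{Z_n>0\}}$. Then $V_0=0$ and $V_n\le e^{Z_{n-1}+z_n}\le(V_{n-1}+1)e^{z_n}$. By \eqref{eq:cond}, Lemma~\ref{lem:sum} applies with $c=1$, so
\[
e^\tau P_\infty(T\le m)\le\E_\infty[V_N]\le\E_\infty[T].
\]
We may assume that $\E_\infty[T]<\infty$, and then $P_\infty(T\le m)\to1$ as $m\to\infty$.
\end{proof}

Theorem~\ref{thm:arl} leads to the threshold $\tau=\log\gamma$, which is the one selected in \cite{wu}. We now come to the main result.

\begin{theorem}\label{thm:delay}
Let $\gamma>1$ and $\tau=\log\gamma$. Then $\E_\infty[T]\ge\gamma$ and, as $\gamma\to\infty$,
\[
\WADD(T)\sim\CADD(T)\sim\E_1[T]\sim\frac{\log\gamma}{\lambda\DF(P_1\|P_\infty)} .
\]
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:arl}. For the delay, put $D_n=Z_n-n\mu$, $\xi_n=z_n-\mu$, and $W=\min(Z_N,\tau)$.
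\begin{enumerate}
\item \emph{Comparison with a line.} Replacing a number by its positive part cannot move it away from the nonnegative number $n\mu$. Hence
\begin{equation}\label{eq:key}
|D_n|\le|D_{n-1}+\xi_n| .
\end{equation}
Also, $Z_{N-1}<\tau$ gives $0\le Z_N-W\le|z_N|$, so
\begin{equation}\label{eq:last}
|W-\mu N|\le|D_N|+|z_N| .
\end{equation}

\item \emph{The drift inequality.} Fix $a>0$ and let $\phi(x)=\sqrt{a^2+x^2}$. This function increases with $|x|$ and has $|\phi'|\le1$ and $|\phi''|\le1/a$. By \eqref{eq:key} and Taylor's theorem,
\[
\phi(D_n)\le\phi(D_{n-1})+\phi'(D_{n-1})\,\xi_n+\min(2|\xi_n|,\xi_n^2/a).
\]
Under $P_1$, the middle term has mean zero given $\F_{n-1}$. So Lemma~\ref{lem:sum} applies to $V_0=a$ and $V_n=\phi(D_n)+(|z_n|-a)^+$, with the constant
\[
c_a=\E_1\bigl[\min(2|\xi_1|,\xi_1^2/a)+(|z_1|-a)^+\bigr].
\]
The right side of \eqref{eq:last} is at most $V_N+a$, and therefore
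\begin{equation}\label{eq:both}
\bigl|\E_1[W]-\mu\E_1[N]\bigr|\le2a+c_a\E_1[N].
\end{equation}

\item \emph{Limits.} By dominated convergence, $c_a\to0$ as $a\to\infty$. Take $a$ so large that $c_a<\mu$. Since $W\le\tau$, \eqref{eq:both} bounds $\E_1[N]$ uniformly in $m$, so $\E_1[T]<\infty$. As $m\to\infty$, we then have $\E_1[N]\to\E_1[T]$ and $\E_1[W]\to\tau$, and \eqref{eq:both} becomes
\[
\frac{\tau-2a}{\mu+c_a}\le\E_1[T]\le\frac{\tau+2a}{\mu-c_a}.
\]
Divide by $\tau$, let $\tau\to\infty$, and then let $a\to\infty$. This gives $\E_1[T]\sim\tau/\mu$.

\item \emph{The two delay criteria.} Let $T'$ be the number of observations used by a fresh copy of \eqref{eq:rule} run on $X_{\nu+1},X_{\nu+2},\ldots$. The recursion is nondecreasing in its initial value and $Z_\nu\ge0$, so $T\le\nu+T'$. Under $P_\nu$, the time $T'$ is independent of $\F_\nu$ and has mean $\E_1[T]$. This proves the last inequality in
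\[
\E_1[T]\le\CADD(T)+1\le\WADD(T)\le\E_1[T]+1 .
\]
The first follows by taking $\nu=1$, and the second by averaging over the event $\{T\ge\nu\}\in\F_{\nu-1}$. All three delays are thus asymptotic to $\tau/\mu$, and Lemma~\ref{lem:mean} gives the value of $\mu$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:moment}
The proof in \cite{wu} treats $\E_1[z_1^2]<\infty$ as a consequence of regularity, but this is an additional condition. Take $P_\infty=N(0,1)$ and $p_1(x)\propto(1+x^2)^{-2}$. Then $\SH(\cdot,P_1)$ is bounded, so $z_\lambda(x)$ differs from $\lambda x^2/2$ by a bounded function. The model is regular, yet $\E_1[z_1^2]=\infty$. Condition \eqref{eq:cond} holds for small $\lambda>0$, because its left side is finite for $|\lambda|<1$ and has derivative $-\DF(P_\infty\|P_1)<0$ at zero, by Lemma~\ref{lem:mean} with the laws exchanged. Theorem~\ref{thm:delay} covers this model.
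\end{remark}

When the second moment is finite, we can use $x^2$ in place of $\phi$. The following proof then replaces Steps 2 and 3.

\begin{proposition}[Increments with Finite Variance]\label{prop:var}
If $s=(\E_1[z_1^2])^{1/2}$ is finite, then for every $\tau>0$,
\[
\Bigl|\sqrt{\E_1[T]}-\sqrt{\tau/\mu}\Bigr|\le\frac{2s}{\mu}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:key}, Lemma~\ref{lem:sum} applies to $V_0=0$ and $V_n=D_n^2+z_n^2$ with $c=2s^2$. By \eqref{eq:last},
\[
\bigl|\E_1[W]-\mu\E_1[N]\bigr|\le\sqrt{2\E_1[V_N]}\le2s\sqrt{\E_1[N]} .
\]
Since $W\le\tau$, the mean $\E_1[N]$ stays bounded as $m\to\infty$, and in the limit $|\tau-\mu\E_1[T]|\le2s\sqrt{\E_1[T]}$. Now divide by $\mu\bigl(\sqrt{\E_1[T]}+\sqrt{\tau/\mu}\bigr)$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:var} gives $\E_1[T]=\tau/\mu+O(\sqrt\tau)$. Overshoot estimates give a sharper remainder of order one, from above in \cite{wu} and on both sides in \cite{adibi}. That refinement is not part of the statement of \cite[Theorem 4]{wu}, and our argument does not recover it.
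\end{remark}

\section{Concluding Remarks}\label{sec:end}
We derived the false alarm bound and the first-order delay of SCUSUM directly from its recursion, summing one drift inequality before the change and one after it. Inequality~\eqref{eq:key} removes the need to estimate the effect of the resets, so both delay bounds follow together. The Hyv\"arinen score enters only through the value of $\mu$. The same proof therefore applies to any CUSUM increment, computed from a single observation, that satisfies \eqref{eq:cond} and has a finite positive post-change mean.

\end{document}
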